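# Polynomial-Time Posterior Sampling for Spiked Covariance Models under a Conjugate Prior: The Noisy Power Method and the Matrix Bingham Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider posterior computation in the Gaussian spiked covariance model with isotropic noise. We introduce a conjugate prior on this model and show that the posterior is the image of a real matrix Bingham distribution on a Grassmannian. Our main result is that the power method with additive Gaussian noise has this distribution as its exact stationary law. From any starting point, it reaches total variation error $\varepsilon$ in $O((N+\Delta)\log\{(N+\Delta)/\varepsilon\})$ iterations, where $N$ is the dimension and $\Delta$ is the eigenvalue range of the Bingham parameter. The bound holds for every rank and requires no eigengap. A rejection step removes the dependence on $\Delta$.

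Hence, for every data set, number of spikes and given noise variance, independent $\varepsilon$-accurate posterior draws cost polynomially many real-arithmetic operations in the dimensions and $\log(1/\varepsilon)$. For a spherical hyperparameter and a compactly supported prior on the noise variance, we also sample the joint posterior that includes the number of spikes. That cost is polynomial in the dimensions, $1/\varepsilon$ and a signal-to-noise ratio. Finally, when the sample spikes are well separated from the bulk, one hyperparameter applies the usual high-dimensional bias correction to all spikes at once.

## 1. Introduction

Principal component analysis summarizes a covariance matrix by a few leading eigenvalues and eigenvectors. Its standard statistical model is the spiked covariance model, in which $K$ eigenvalues exceed a common noise level. A posterior distribution on this model describes jointly the uncertainty in the spikes, their directions and their number. The difficulty is to compute it, because the posterior lives on a nonconvex set of matrices.

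Lee, Park, Kim and Lee (2024) avoid this difficulty with an inverse-Wishart prior on the whole covariance matrix, which yields independent posterior draws. This has two costs. The posterior inflates the spikes, and their prior calibration corrects only one spike at a time. The prior also does not involve $K$, so the posterior of $K$ is replaced by a BIC approximation.

Other Bayesian treatments include Bishop (1998), Minka (2000), Hoff (2009), Berger, Sun and Song (2020), Kim et al. (2025) and Yekutieli et al. (2026). With several spikes, they use analytic approximations or Markov chains for which we know of no polynomial mixing bound.

The basic computational object is the matrix Bingham distribution, whose density on real rank-$k$ orthogonal projections $P$ is proportional to $\exp\{\operatorname{tr}(AP)\}$ (Chikuse, 2003). The case $k=1$ is well understood. Ge et al. (2021) gave a polynomial-time sampler, and Power (2026) proved a polynomial bound, uniform in $A$, for the rejection sampler of Kent, Ganeiber and Mardia (2018).

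For general $k$, Chaudhuri, Sarwate and Sinha (2013) based private principal component analysis on this distribution and sampled it by a Gibbs chain without a convergence rate. Kapralov and Talwar (2013) replaced it by a sequence of rank-one draws. Leake, McSwiggen and Vishnoi (2021) solved the complex case by reducing it to a log-linear density on a polytope. Over the reals, that reduction gives a density that is not log-concave. We know of no earlier polynomial-time sampler for arbitrary real $A$ and arbitrary $k$.

In this paper, we give such a sampler and use it to compute the spiked posterior. The sampler multiplies an orthonormal frame by a fixed symmetric matrix $D$, adds standard Gaussian noise and orthonormalizes. This is the noisy power method, which Hardt and Price (2014) analyzed as an approximate eigensolver. We show that it is exactly reversible for the matrix Bingham distribution with $A=D^2/2$, and we prove an explicit polynomial mixing bound for all $D$ and $k$. For $k=1$, the stationarity statement has a classical continuous-time analogue: the Boltzmann law of a Brownian rod in a potential flow (Kramers, 1946).

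The matrix Bingham distribution is usually associated with equal, known spikes. We show that, after auxiliary coordinates are added, it also represents the posterior for unequal, unknown spikes under a conjugate prior.

The convergence proof uses several ideas from the theory of random matrix products. Bounding their growth through a unitary representation goes back to Furstenberg (1963), with quantitative and nonstationary forms in Shubin, Vakilian and Wolff (1998) and Goldsheid (2022). Isolating one singular value gap by conditioning on incomplete flags appears in Lessa (2021) and Bednarski, DeWitt and Quas (2025). We also use fractional moments (Le Page, 1982) and path coupling (Bubley and Dyer, 1997). Our contributions are the exact stationary law, a rate that is polynomial in the dimension, and the reduction of the spiked posterior to this law.

Section 2 introduces the model and the prior. Section 3 treats the spiked eigenstructure for a given $K$, and Section 4 treats the number of spikes. Section 5 discusses limitations. Proofs are collected in the Appendix.

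## 2. Spiked Covariance Model and Bingham Representation

Let $\mathbb G(k,N)$ be the set of rank-$k$ orthogonal projections of $\mathbb R^N$, identified with their ranges, and let $dP$ be its invariant probability measure. For a real symmetric $N\times N$ matrix $A$, define
$$
\mathcal B_k(A)(dP)=\frac{e^{\operatorname{tr}(AP)}\,dP}{Z_k(A)},\qquad Z_k(A)=\int e^{\operatorname{tr}(AP)}\,dP .
$$
Adding a multiple of $I_N$ to $A$ does not change this law. We write $\Delta(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A *frame* is a matrix with orthonormal columns.

Costs count operations on real numbers after one symmetric eigendecomposition. The operations are arithmetic, comparison, square root, exponential, logarithm, and drawing a standard normal or uniform variable.

Suppose that $X_1,\dots,X_n$ are independent $N_p(0,\Sigma)$ vectors, where
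$$
\Sigma=\sigma^2(I_p-YY^\top)^{-1},\qquad Y\in\mathbb R^{p\times K},\quad Y^\top Y\prec I_K,\quad K\le p. \tag{1}
$$
Equivalently, $\Sigma=\sigma^2I_p+BB^\top$ with unrestricted loadings $B=\sigma Y(I_K-Y^\top Y)^{-1/2}$. The spikes $\lambda_1\ge\dots\ge\lambda_K\ge\sigma^2$ and their eigenvectors are therefore arbitrary. Let $\mathbb X_n$ denote the data, and let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $S_n=n^{-1}\sum_iX_iX_i^\top$.

For an integer $m\ge K$ and a symmetric $p\times p$ matrix $H$, let $\Pi_K(m,H)$ be the prior with density
$$
\pi(Y)\propto\det(I_K-Y^\top Y)^{(m-K-1)/2}\exp\{-\operatorname{tr}(Y^\top HY)/2\},\qquad Y^\top Y\prec I_K. \tag{2}
$$
It is orthogonally invariant when $H=hI_p$. Define
$$
A(m,H)=\begin{pmatrix}-H/2&0\\0&0_{m\times m}\end{pmatrix},\qquad
c_{m,K}=\pi^{-pK/2}\prod_{j=0}^{K-1}\frac{\Gamma\{(p+m-j)/2\}}{\Gamma\{(m-j)/2\}} .
$$

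**Proposition 2.1.** *Fix $K$ and $\sigma^2$, and let $Y\sim\Pi_K(m,H)$ in model (1). Put*
$$
N=p+m+n,\qquad A_n=A(m+n,\;H-nS_n/\sigma^2).
$$

*(i) The posterior of $Y$ is $\Pi_K(m+n,H-nS_n/\sigma^2)$.*

*(ii) If $P\sim\mathcal B_K(A_n)$ has upper left $p\times p$ block $P_{11}$, then $\sigma^2(I_p-P_{11})^{-1}$ has the posterior law of $\Sigma$.*

*(iii) The marginal likelihood is*
$$
p(\mathbb X_n\mid K,\sigma^2)=\frac{e^{-n\operatorname{tr}(S_n)/(2\sigma^2)}}{(2\pi\sigma^2)^{np/2}}\cdot\frac{c_{m,K}}{c_{m+n,K}}\cdot\frac{Z_K(A_n)}{Z_K\{A(m,H)\}}. \tag{3}
$$

See Appendix A for the proof. Formula (3) also covers $K=0$, with $Z_0=c_{m,0}=1$.

## 3. Posterior Sampling of Spiked Eigenstructure

### 3.1 The Noisy Power Method

Let $1\le k<N$, and let $D$ be a real symmetric $N\times N$ matrix. Starting from any $N\times k$ frame $V_0$, iterate
$$
V_t=\text{Gram–Schmidt}(DV_{t-1}+G_t), \tag{4}
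$$
where the $G_t$ are independent $N\times k$ matrices of independent standard normal entries. Then $P_t=V_tV_t^\top$ is a Markov chain on $\mathbb G(k,N)$. Denote its transition kernel by $Q$.

**Theorem 3.1.** *The kernel $Q$ is reversible with respect to $\mathcal B_k(D^2/2)$.*

See Appendix B for the proof. To target $\mathcal B_k(A)$, take
$$
D=\big[2\{A-\lambda_{\min}(A)I_N\}\big]^{1/2},\qquad\text{so that }\|D\|^2=2\Delta(A). \tag{5}
$$
The chain has no step size and no acceptance step. In the eigenbasis of $D$, one iteration costs $O(Nk^2)$ operations. The first $j$ columns of (4) follow the same recursion with rank $j$, so one run serves all ranks $j\le k$.

### 3.2 Convergence Analysis

The following theorem is our main result.

**Theorem 3.2.** *Let $D$ be any real symmetric $N\times N$ matrix, and let $1\le k<N$. Put*
$$
\mathcal B=\mathcal B_k(D^2/2),\qquad L=2N+\|D\|^2,\qquad \rho=e^{-1/(32L)} .
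$$

*(i) For every $P\in\mathbb G(k,N)$ and $t\ge0$,*
$$
\|Q^t(P,\cdot)-\mathcal B\|_{\mathrm{TV}}\le 8k\sqrt L\,\rho^t .
$$

*(ii) The norm of $Q$ on mean-zero functions in $L^2(\mathcal B)$ is at most $\rho$.*

*(iii) For $t\ge2$, the density of $Q^t(P,\cdot)$ with respect to $\mathcal B$ differs from $1$ by at most $e^{kL/2}\rho^{t-2}$ everywhere.*

See Appendix C for the proof. The usual analysis of the power method needs a gap after the $k$th eigenvalue. Here the noise itself makes two copies of the chain approach each other. For subspaces that differ in one direction, this contraction is governed by a product of conditionally independent $2\times2$ matrices, which is why the rate is polynomial in $N$.

**Remark 3.3.** The linear dependence on $\|D\|^2$ cannot be improved for this chain. Take $N=3$, $k=1$ and $D=\operatorname{diag}(d,d,0)$. Let $\theta$ be the polar angle of the first two coordinates of $V=(v_1,v_2,v_3)^\top$, and let $\delta$ be its one-step increment. In stationarity, $v_3$ is a truncated normal variable, so $\Pr(v_3^2>1/2)\le2/d^2$. When $v_3^2\le1/2$, we have $\mathbb E(\sin^2\delta\mid V)\le4/d^2$. The test function $e^{2i\theta}$ then shows that the spectral gap is at most $2\mathbb E\sin^2\delta\le12/d^2$.

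The dependence on $\Delta(A)$ can nevertheless be removed. We run (4) only on the eigenvalues of $A$ near the $k$th one, and add the remaining coordinates by Gaussian proposals with a single rejection step.

**Theorem 3.4.** *For every real symmetric $A$, every $1\le k<N$ and every $\varepsilon\in(0,1)$, one can generate a projection whose law is within total variation distance $\varepsilon$ of $\mathcal B_k(A)$. The cost is bounded by a polynomial in $N$ and $\log(1/\varepsilon)$ that does not depend on $A$ or $k$.*

Appendix D contains the algorithm and its proof. Combining these theorems with Proposition 2.1 gives the following.

**Corollary 3.5.** *Consider model (1) with given $K\ge1$ and $\sigma^2$, and prior (2). For every data set, a draw within total variation distance $\varepsilon$ of the posterior of $\Sigma$ has cost polynomial in $n$, $p$, $m$ and $\log(1/\varepsilon)$.*

*If $H=hI_p$ with $h\ge0$, it also suffices to run (4)–(5) with $A=A_n$ for $\lceil32\bar L\log(8K\sqrt{\bar L}/\varepsilon)\rceil$ iterations, where*
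$$
\bar L=2(p+m+n)+n\hat\lambda_1/\sigma^2+h .
$$

Separate runs give independent draws, and the run length is known in advance.

### 3.3 Bias Correction through the Prior

We next describe the posterior spikes when the leading sample eigenvalues are well separated from the rest.

**Theorem 3.6.** *Fix $1\le K<p$ and $\sigma^2$, and let $H=hI_p$. Suppose that*
$$
g=\hat\lambda_K-\max\{\hat\lambda_{K+1},\,h\sigma^2/n\}>0 .
$$
*Let $W$ be a $K\times K$ Wishart matrix with $n+m$ degrees of freedom and scale matrix $\operatorname{diag}(n\hat\lambda_1-h\sigma^2,\dots,n\hat\lambda_K-h\sigma^2)^{-1}$. The total variation distance between the posterior law of $(\lambda_1,\dots,\lambda_K)$ and the law of the ordered eigenvalues of $W^{-1}$ is at most*
$$
\frac{CK(p+m+n)\sigma^2}{ng},
$$
*where $C$ is a universal constant.*

See Appendix E for the proof. With $h=p$ and $m=K+1$,
$$
\mathbb EW^{-1}=\operatorname{diag}(\hat\lambda_1-\sigma^2p/n,\dots,\hat\lambda_K-\sigma^2p/n).
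$$
These are the corrected eigenvalues of Wang and Fan (2017), which Lee et al. (2024) target with $\sigma^2$ replaced by an estimate. Thus, when the bound is small, one data-independent prior applies this correction to all $K$ spikes.

Theorem 3.6 is uninformative when $\hat\lambda_K$ is close to the bulk, as happens when a candidate $K$ exceeds the true number of spikes. Corollary 3.5 covers these cases too, which is needed for inference on $K$.

## 4. Posterior Distribution of the Number of Spikes

### 4.1 Computation of the Marginal Likelihood

Let $\pi(K)$ be any prior on $\{0,\dots,K_{\max}\}$, where $K_{\max}\le\min(p,m)$. Independently of $(K,Y)$, let $\sigma^2$ have a prior supported on $[v_0,v_1]\subset(0,\infty)$. We assume that, at unit cost, this prior can be evaluated on intervals and sampled conditionally on an interval.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1)$.*

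*(i) For every real symmetric $N\times N$ matrix $A$ and $1\le k<N$, one can estimate $\log Z_k(A)$ to within $\varepsilon$ with probability at least $1-\delta$. The cost is polynomial in $N$, $1/\varepsilon$, $\log(1/\delta)$ and $\log\{2+\Delta(A)\}$.*

*(ii) Let $Y\mid K\sim\Pi_K(m,hI_p)$. For every data set, one can draw $(K,\sigma^2,\Sigma)$ within total variation distance $\varepsilon$ of its joint posterior. The cost is polynomial in $n$, $p$, $m$, $1/\varepsilon$, $\operatorname{tr}(S_n)/v_0$, $\log(v_1/v_0)$ and $\log(2+|h|)$.*

See Appendix F for the proof. Unlike the error of a BIC or Laplace approximation, the error here can be made arbitrarily small at fixed $n$ and $p$.

### 4.2 Log-Concavity in the Number of Spikes

The normalizing constants satisfy an exact inequality across ranks.

**Theorem 4.2.** *For every real symmetric $N\times N$ matrix $A$, the polynomial $\sum_{k=0}^N\binom NkZ_k(A)z^k$ has only real zeros. In particular,*
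$$
Z_k(A)^2\ge Z_{k-1}(A)Z_{k+1}(A),\qquad 1\le k<N .
$$
*Consequently, fix $\sigma^2$, $m$ and $H$, and suppose that $\pi(K)/Z_K\{A(m,H)\}$ is positive and log-concave on $\{0,\dots,K_{\max}\}$. Then $\pi(K\mid\mathbb X_n,\sigma^2)$ is log-concave, and hence unimodal, for every data set.*

See Appendix G for the proof. The condition holds, for example, when $H=0$ and $\pi(K)$ is uniform, truncated geometric or truncated Poisson.

## 5. Concluding Remarks

We have shown that the real matrix Bingham distribution on a Grassmannian can be sampled in polynomial time for every parameter and rank. Under prior (2), this makes the posterior of the spikes, their eigenvectors and their number computable with a prescribed error. The same sampler applies to the private mechanism of Chaudhuri, Sarwate and Sinha (2013), where Theorem 3.2(iii) supplies the pointwise accuracy that pure differential privacy requires.

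The results have three limitations. First, the noise is isotropic, whereas the eigenvalue results of Lee et al. (2024) allow an unequal bulk. Second, we do not treat the density proportional to $\exp\{\operatorname{tr}(BV^\top AV)\}$ on frames with a fixed nonscalar $B$, which would be needed for arbitrary priors on the eigenvalues. Third, all results are conditional on the data. We make no claim about frequentist coverage or about consistency for $K$.

## Appendix A. Proof of Proposition 2.1

We use the following standard fact (Eaton, 1989, Chapter 7).

**(F1)** If $V$ is a uniformly distributed $(p+m)\times K$ frame and $m\ge K$, then its first $p$ rows $Y$ have density $c_{m,K}\det(I_K-Y^\top Y)^{(m-K-1)/2}$ on $\{Y^\top Y\prec I_K\}$.

The projection $P=VV^\top$ is uniform, $P_{11}=YY^\top$, and $\operatorname{tr}\{A(m,H)P\}=-\operatorname{tr}(Y^\top HY)/2$. Tilting the law of $V$ by the exponential of this trace therefore gives $P\sim\mathcal B_K\{A(m,H)\}$ and $Y\sim\Pi_K(m,H)$. It also shows that the normalizing factor in (2) is $c_{m,K}/Z_K\{A(m,H)\}$.

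The likelihood of model (1) is
$$
(2\pi\sigma^2)^{-np/2}e^{-n\operatorname{tr}(S_n)/(2\sigma^2)}\det(I_K-Y^\top Y)^{n/2}\,e^{n\operatorname{tr}(Y^\top S_nY)/(2\sigma^2)} .
$$
Multiplying by (2) gives (i). The preceding paragraph, applied to the updated parameters, gives (ii) and (iii). ∎

## Appendix B. Proof of Theorem 3.1

We use the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1).

**(F2)** Write a full-rank $N\times k$ matrix as $V'R$, where $V'$ is a measurably chosen frame for its column space $P'$ and $R\in\mathbb R^{k\times k}$. In these coordinates, Lebesgue measure is a constant multiple of $|\det R|^{N-k}\,dR\,dP'$.

Let $P=VV^\top$. The density of $DV+G$ at $V'R$ is
$$
(2\pi)^{-Nk/2}\exp\{-\|R\|_F^2/2+\operatorname{tr}(R^\top V'^\top DV)-\|DV\|_F^2/2\}.
$$
Integrating out $R$, we obtain
$$
Q(P,dP')=e^{-\|DV\|_F^2/2}\,F(V'^\top DV)\,dP',\qquad F(C)=\mathbb E\,e^{\operatorname{tr}(R^\top C)}. \tag{6}
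$$
Here $R$ has density proportional to $|\det R|^{N-k}e^{-\|R\|_F^2/2}$. The multiplicative constant in (6) is $1$, as the case $D=0$ shows.

Since $R^\top$ has the same law as $R$, we have $F(C)=F(C^\top)$. Because $D$ is symmetric, $F(V'^\top DV)$ is symmetric in $(P,P')$. Finally, $\|DV\|_F^2=\operatorname{tr}(D^2P)$. Hence $e^{\operatorname{tr}(D^2P)/2}\,dP\,Q(P,dP')$ is a symmetric measure. ∎

## Appendix C. Proof of Theorem 3.2

Put $d=\|D\|$ and $r=N-k-1\ge0$, so that $L\ge2(r+2)+d^2\ge4$. Call a random $2\times2$ matrix $R$ *admissible* if its density is proportional to
$$
|\det R|^r\exp(-\|R-C\|_F^2/2)
$$
for some $C$ with $\|C\|\le d$. Admissibility is preserved by multiplication on either side by a fixed orthogonal matrix. We first prove three lemmas.

**Lemma C.1.** *If $R$ is admissible and $e,w$ are unit vectors, then*
$$
\mathbb E\|Re\|^2\le L,\qquad \mathbb E\left(\frac{\|Re\|}{|w^\top Re|}\right)^{1/2}\le\frac72L^{1/4}.
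$$

*Proof.* We may take $e=w=e_1$. Let $z$ and $c$ be the first columns of $R$ and $C$. Substitute $z\mapsto uz$ in the normalizing integral and differentiate at $u=1$. This gives $\mathbb E\,z^\top(z-c)=r+2$. Since $z^\top c\le(\|z\|^2+d^2)/2$, the first bound follows.

Next, condition on the three entries other than $R_{11}$. After a translation and possibly a reflection, the density of $R_{11}$ is proportional to $\phi(u)=|u|^re^{-(u-b)^2/2}$ with $b\ge0$. This function is maximal at
$$
u_*=(b+\sqrt{b^2+4r})/2\ge\sqrt r .
$$
We have $(\log\phi)'(u_*)=0$ and $(\log\phi)''\ge-2$ on $(u_*,\infty)$, so $\int\phi\ge\phi(u_*)\sqrt\pi/2$. The density of $R_{11}$ is therefore at most $2/\sqrt\pi$.

Under this constraint, $\mathbb E|R_{11}|^{-2/3}$ is largest for a centered uniform law, so it is at most $3(4/\sqrt\pi)^{2/3}$. By Hölder's inequality, the second expectation in the lemma is at most
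$$
(\mathbb E\|z\|^2)^{1/4}(\mathbb E|R_{11}|^{-2/3})^{3/4}\le3^{3/4}(4/\sqrt\pi)^{1/2}L^{1/4}<\tfrac72L^{1/4}. \qquad∎
$$

**Lemma C.2.** *Let $R_1,\dots,R_j$ be independent admissible matrices, not necessarily identically distributed. If $s_1\ge s_2$ are the singular values of $R_j\cdots R_1$, then $\mathbb E(s_2/s_1)^{1/2}\le\rho^j$.*

*Proof.* Let $\mathcal H$ be the space of even functions on $\mathbb R^2\setminus\{0\}$ that are homogeneous of degree $-1$. Give it the $L^2$ norm of the uniform probability measure on the unit circle. The operators
$$
(U_Rf)(x)=|\det R|^{-1/2}f(R^{-1}x)
$$
are unitary on $\mathcal H$ and satisfy $U_{R'R}=U_{R'}U_R$.

For the unit vector $f_0(x)=1/\|x\|$, we have $\langle U_Rf_0,f_0\rangle\ge\{s_2(R)/s_1(R)\}^{1/2}$. By independence, it therefore suffices to prove $\|\mathbb EU_R\|\le\rho$ for each admissible $R$.

*Step 1: averaging over a shear.* Fix an orthonormal basis $(e,e')$, and put $f_e(y)=f(ye+e')$ for $y\in\mathbb R$. Then $\|f\|^2=\pi^{-1}\int f_e^2\,dy$. Let $n_s$ be the shear with $n_se=e$ and $n_se'=e'+se$. The operator $U_{n_s}$ translates $f_e$ by $s$.

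Write $R=R_0n_s$ with $R_0e'\perp R_0e$, and put $z=Re=R_0e$. The determinant does not depend on $s$. Hence, given $R_0$, the variable $s$ is normal with variance $\|z\|^{-2}$.

Let $\nu$ be the measure $|\hat f_e(\xi)|^2d\xi$, normalized to have total mass $\|f\|^2$. Jensen's inequality, the unitarity of $U_{R_0}$ and Plancherel's theorem give
$$
\|\mathbb EU_Rf\|^2\le\mathbb E\big\|\mathbb E(U_{n_s}f\mid R_0)\big\|^2=\int\mathbb E\,e^{-\xi^2/\|z\|^2}\,d\nu\le\int\frac{L}{L+\xi^2}\,d\nu . \tag{7}
$$
The last step uses $e^{-x}\le(1+x)^{-1}$, the concavity of $v\mapsto v/(v+\xi^2)$, and Lemma C.1.

*Step 2: a Hardy inequality.* For $\varphi\in H^1(\mathbb R)$, expand $\int\{\varphi'+y\varphi/(1+y^2)\}^2\,dy\ge0$ and integrate by parts. This gives
$$
\int\varphi'^2\,dy\ge\int\omega\varphi^2\,dy,\qquad\omega(y)=\frac{1-2y^2}{(1+y^2)^2}\ge-\frac13 .
$$
Thus $L-\partial_y^2\succeq L+\omega\succ0$ as quadratic forms, and so $(L-\partial_y^2)^{-1}\preceq(L+\omega)^{-1}$. By (7),
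$$
\|\mathbb EU_Rf\|^2\le\frac1\pi\int\frac{L}{L+\omega(y)}\,f_e(y)^2\,dy . \tag{8}
$$

*Step 3: averaging over the basis.* On the unit circle, the right side of (8) is the mean of $f(x)^2L/(L+\omega)$. Here $\omega=3\cos^4\theta-2\cos^2\theta$, where $\theta$ is the angle between $x$ and $e'$. The left side does not depend on the basis, so we may average over all rotations of $(e,e')$.

For uniform $\theta$, the means of $\omega$ and $\omega^2$ are $1/8$ and $27/128$. Since $L+\omega\ge11/3$,
$$
\frac L{L+\omega}=1-\frac\omega L+\frac{\omega^2}{L(L+\omega)}\le1-\frac\omega L+\frac{3\omega^2}{11L}.
$$
The mean of the right side is $1-95/(1408L)\le1-1/(16L)\le\rho^2$. Hence $\|\mathbb EU_Rf\|^2\le\rho^2\|f\|^2$. ∎

Now let $g_t=D+\Xi_t$, where the $\Xi_t$ are independent $N\times N$ matrices of independent standard normal entries. Each $g_t$ is almost surely invertible. For a fixed frame $V$, the matrix $\Xi_tV$ is standard normal. Hence, for any $k$-dimensional subspace $E$, the subspaces $g_t\cdots g_1E$ form a chain with kernel $Q$. This couples all starting points.

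Call two $k$-dimensional subspaces *adjacent* if their intersection has dimension $k-1$. They then have exactly one nonzero principal angle.

**Lemma C.3.** *Let $E$ and $\tilde E$ be adjacent, and let $\theta_t$ be the nonzero principal angle between $g_t\cdots g_1E$ and $g_t\cdots g_1\tilde E$. For $t\ge1$,*
$$
\mathbb E(\sin\theta_t)^{1/2}\le7L^{1/4}\rho^{t-1}.
$$

*Proof.* Let $F_t^-\subset F_t^+$ be the images of $E\cap\tilde E$ and $E+\tilde E$ under $g_t\cdots g_1$. Write $F_t=(F_t^-,F_t^+)$, and let $T_t=F_t^+\cap(F_t^-)^\perp$, which is a plane. Restrict $g_t$ to $T_{t-1}$ and project orthogonally onto $(F_t^-)^\perp$. This defines an invertible map $R_t:T_{t-1}\to T_t$. We regard it as a $2\times2$ matrix, using orthonormal bases chosen measurably from the planes.

Condition on the past and on the restriction of $g_t$ to $F_{t-1}^-$, which determines $F_t^-$. Since $T_{t-1}\perp F_{t-1}^-$, the restriction of $\Xi_t$ to $T_{t-1}$ is still standard normal. The projected map is therefore an $(N-k+1)\times2$ normal matrix with independent unit-variance entries. Its mean is a compression of $D$, and its range is $T_t$.

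By (F2), given also $T_t$, the matrix $R_t$ has density proportional to
$$
|\det R|^{N-k-1}\exp(-\|R-C_t\|_F^2/2),
$$
where $C_t$ is the compression of $D$ to a map from $T_{t-1}$ to $T_t$. This law is admissible and depends only on $(F_{t-1},F_t)$. Moreover, the law of $(F_t,R_t)$ given the past depends only on $F_{t-1}$. Consequently, given $F_0,\dots,F_t$, the matrices $R_1,\dots,R_t$ are independent and admissible. We argue under this conditioning.

Write $E=F_0^-\oplus\mathbb Re$ and $\tilde E=F_0^-\oplus\mathbb R\tilde e$, with unit vectors $e,\tilde e\in T_0$. Put $M=R_t\cdots R_2$, with $M=I$ if $t=1$. Then $\theta_t$ is the angle between the lines spanned by $MR_1e$ and $MR_1\tilde e$.

Let $s_1\ge s_2$ be the singular values of $M$, and let $u$ and $w$ be its leading left and right singular vectors. For every $z\ne0$,
$$
\sin\angle(Mz,u)\le\frac{s_2}{s_1}\cdot\frac{\|z\|}{|w^\top z|}.
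$$
The square root of the sine is a metric on lines, so
$$
(\sin\theta_t)^{1/2}\le\Big(\frac{s_2}{s_1}\Big)^{1/2}\sum_{x\in\{e,\tilde e\}}\Big(\frac{\|R_1x\|}{|w^\top R_1x|}\Big)^{1/2}.
$$
Apply Lemma C.1 to $R_1$ given $M$, and then Lemma C.2 to $M$. ∎

*Proof of Theorem 3.2.* (i) The bound exceeds $1$ for $t\le1$, so let $t\ge2$.

Adjacent subspaces at angle $\theta$ have frames with $\|V-\tilde V\|_F=2\sin(\theta/2)\le\sqrt2\sin\theta$. Two normal laws with identity covariance, whose means are at distance $x$, have total variation distance at most $x/\sqrt{2\pi}$. The one-step laws from the two subspaces therefore differ by at most
$$
\min(1,d\sin\theta)\le(d\sin\theta)^{1/2}.
$$

Use the coupling for $t-1$ steps and this estimate for the last step. By Lemma C.3, the $t$-step laws from adjacent subspaces differ by at most
$$
7d^{1/2}L^{1/4}\rho^{t-2}\le8\sqrt L\,\rho^t,
$$
because $d\le\sqrt L$ and $\rho^{-2}\le e^{1/64}$. By exchanging basis vectors, any two $k$-dimensional subspaces can be joined in at most $k$ adjacent steps. The triangle inequality, followed by averaging one starting point over $\mathcal B$, proves (i).

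(ii) For a bounded mean-zero $f$, part (i) gives $\langle f,Q^{2t}f\rangle=O(\rho^{2t})$. Since $Q$ is self-adjoint, the spectral measure of $f$ is supported on $[-\rho,\rho]$. Such functions are dense among mean-zero functions, which proves (ii).

(iii) In (6), $\|R\|_F^2\sim\chi^2_{Nk}$ and $\operatorname{tr}(R^\top C)\le\|R\|_F^2/4+\|C\|_F^2$. Thus $F(C)\le2^{Nk/2}e^{\|C\|_F^2}$. For $C=V'^\top DV$,
$$
\|C\|_F^2\le(\|DV\|_F^2+\|DV'\|_F^2)/2 .
$$
The density $q_P=dQ(P,\cdot)/d\mathcal B$ therefore satisfies
$$
q_P\le2^{Nk/2}Z_k(D^2/2)\le2^{Nk/2}e^{kd^2/2}\le e^{kL/2},
$$
and so $\|q_P-1\|_{L^2(\mathcal B)}^2\le e^{kL/2}$. By reversibility, the $t$-step density at $P'$ equals $1+\langle q_P-1,Q^{t-2}(q_{P'}-1)\rangle$. Part (ii) completes the proof. ∎

## Appendix D. Proof of Theorem 3.4

After diagonalizing and shifting, assume that $A=\operatorname{diag}(a_1,\dots,a_N)$ with $a_1\ge\dots\ge a_N$ and $a_k=0$. For an interval $J$ of indices containing $k$, let $A_J$ be the corresponding principal submatrix and put $J^+=\{i\in J:i\le k\}$. For a projection $P$ of $\mathbb R^J$ of rank $\kappa=|J^+|$, define its *deficit* by
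$$
\mathcal E(P)=\sum_{i\in J^+}a_i-\operatorname{tr}(A_JP)\ge0 .
$$
The Bingham density is proportional to $e^{-\mathcal E}$. For a level $s\ge1$, put
$$
\Lambda=(4N^2+1)s,\qquad J_0=\{i:|a_i|\le\Lambda\}.
$$
We start on $J_0$ and add the missing indices one at a time: first those after $J_0$, and then those before it.

*Step 1: adding a coordinate.* Let $j=\max J+1$, so that $a_j<-\Lambda$. For $y\in\operatorname{ran}P$ with $\|y\|<1$, let $P'$ be the projection onto
$$
\big\{(I-yy^\top)^{1/2}v+(y^\top v)e_j:\ v\in\operatorname{ran}P\big\}.
$$
Up to a null set, this parametrizes the rank-$\kappa$ projections of $\mathbb R^{J\cup\{j\}}$ by pairs $(P,y)$. The $J\times J$ block of $P'$ is $P-yy^\top$, and $P'_{jj}=\|y\|^2$. Hence
$$
\mathcal E(P')=\mathcal E(P)+y^\top My, \tag{9}
$$
where $M$ is the compression of $A_J-a_jI$ to $\operatorname{ran}P$.

If $P'$ is uniform, orthogonal invariance shows that $P$ is uniform and that, given $P$, the vector $y$ is spherically symmetric with $\|y\|^2\sim\operatorname{Beta}\{\kappa/2,(|J|+1-\kappa)/2\}$. Thus $y$ has density proportional to $(1-\|y\|^2)^\alpha$, where $\alpha=(|J|-\kappa-1)/2$ and $|\alpha|\le N/2$.

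To add an index $j=\min J-1$, for which $a_j>\Lambda$, apply the same construction to $I-P$ and $-A$. This replacement leaves the deficit unchanged. The estimates below apply to both kinds of step, and we write them for the first kind.

*Step 2: the proposal and its weight.* Draw $P_0\sim\mathcal B_{|J_0^+|}(A_{J_0})$. At each step, draw $y\sim N\{0,(2M)^{-1}\}$ in $\operatorname{ran}P$ and update the deficit by (9). Abort as soon as the deficit exceeds $s$, including at the initial draw.

Suppose that the current deficit is at most $s$. Let $\mu_i$, $i\in J^+$, be the ordered eigenvalues of the compression of $A_J$ to $\operatorname{ran}P$. Interlacing gives $\mu_i\le a_i$, and $\sum_i(a_i-\mu_i)=\mathcal E(P)\le s$. Therefore $M\succeq(\Lambda-s)I$, so the proposal is well defined. With $\eta=s/(\Lambda-s)=1/(4N^2)$, a step that does not abort satisfies
$$
\|y\|^2\le\eta,\qquad0\le\log\frac{\prod_{i\in J^+}(a_i-a_j)}{\det M}\le\eta .
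$$

Define the weight
$$
w=\prod_{\text{steps}}(1-\|y\|^2)^\alpha\left\{\frac{\prod_{i\in J^+}(a_i-a_j)}{\det M}\right\}^{1/2}.
$$
Then $|\log w|\le N(N\eta+\eta/2)\le1/2$.

The deficit is nondecreasing along the construction, so the paths that do not abort correspond exactly to final projections with $\mathcal E\le s$. By Step 1, on this event the ratio of the target density to the proposal density is a constant multiple of $w$. Accepting a completed proposal with probability $w/2$ therefore yields $\mathcal B_k(A)$ conditioned on $\{\mathcal E\le s\}$.

*Step 3: a tail bound.* Let $\beta$ be the probability that the proposal aborts or ends with a deficit above $s/2$. Given the past, each increment in (9) is half a chi-squared variable with a fixed number, at most $N$, of degrees of freedom. Hence
$$
\beta\le\Pr\{\mathcal E(P_0)>s/4\}+\Pr(\chi^2_{N^2}>s/2).
$$

The initial Grassmannian lies in a Euclidean ball of radius $\sqrt N$ in dimension at most $N^2$. By the volumetric covering bound and invariance, each Frobenius ball of radius $x$ centered on it has uniform measure at least $(1+2\sqrt N/x)^{-N^2}$. Since $\|A_{J_0}\|_F\le\sqrt N\Lambda$, the deficit is at most $1$ on the ball of radius $1/(\sqrt N\Lambda)$ around the projection onto $\mathbb R^{J_0^+}$. Thus $\int e^{-\mathcal E}dP_0\ge e^{-1}(1+2N\Lambda)^{-N^2}$, and
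$$
\beta\le e^{1-s/4}(1+2N\Lambda)^{N^2}+2^{N^2/2}e^{-s/8}.
$$

There is consequently a universal $C_0$ such that $\beta\le e^{-s/16}\le1/10$ for all $s\ge s_0:=C_0N^2\log N$. For such $s$, the bounds on $w$ give
$$
\mathcal B_k(A)(s/2<\mathcal E\le s)\le\frac{e\beta}{1-\beta}\le4e^{-s/16}.
$$
Summing this inequality over the levels $2s,4s,\dots$ yields
$$
\mathcal B_k(A)(\mathcal E>s)\le e^{-s/16},\qquad s\ge s_0, \tag{10}
$$
uniformly in $A$ and $k$.

*Step 4: the algorithm.* Take $s=\max\{s_0,16\log(3/\varepsilon)\}$. Each trial is accepted with probability at least $0.9e^{-1/2}/2>1/4$. Run $T=\lceil4\log(3/\varepsilon)\rceil$ trials and return the first accepted projection, or a fixed projection if none is accepted.

In each trial, generate $P_0$ by (4)–(5) with error at most $\varepsilon/(3T)$. If $J_0^+=J_0$, then $P_0$ is the identity and no chain is needed. Conditioning on $\{\mathcal E\le s\}$, failure of all trials, and the inexact initial draws each contribute at most $\varepsilon/3$ to the total error.

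Since $\Delta(A_{J_0})\le2\Lambda$, Theorem 3.2 shows that a trial needs $O\{\Lambda\log(N\Lambda T/\varepsilon)\}$ iterations, each of cost $O(N^3)$. Adding the coordinates costs $O(N^4)$, using Cholesky factorizations. Finally, $\Lambda=O\{N^4\log N+N^2\log(1/\varepsilon)\}$. ∎

## Appendix E. Proof of Theorem 3.6

Work in the eigenbasis of $S_n$. Then $A_n$ is diagonal, with $a_j=(n\hat\lambda_j/\sigma^2-h)/2$ for $j\le p$ and $a_j=0$ for $p<j\le N$. Put $\gamma=ng/(2\sigma^2)$, so that $a_i-a_j\ge\gamma$ whenever $i\le K<j$. We must bound the distance by a constant multiple of $KN/\gamma$. We may therefore assume that $\gamma\ge C_1KN$ for a large universal constant $C_1$.

Almost every $P\in\mathbb G(K,N)$ has a unique frame of the form
$$
\begin{pmatrix}(I_K-\Gamma^\top\Gamma)^{1/2}\\ \Gamma\end{pmatrix},\qquad\Gamma=(\Gamma_{ji})_{j>K,\ i\le K}.
$$
For a uniform frame, the orthogonal polar factor of the upper $K\times K$ block is independent of the lower block. So (F1), with $m=K$, shows that under $dP$ the density of $\Gamma$ is proportional to
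$$
w(\Gamma)=\det(I_K-\Gamma^\top\Gamma)^{-1/2}\,\mathbf 1\{\Gamma^\top\Gamma\prec I_K\}.
$$
Moreover,
$$
\operatorname{tr}(A_nP)=\sum_{i\le K}a_i-\sum_{i\le K<j}(a_i-a_j)\Gamma_{ji}^2 .
$$
Let $\mathbb E$ and $\Pr$ refer to independent $\Gamma_{ji}\sim N[0,1/\{2(a_i-a_j)\}]$. Under $\mathcal B_K(A_n)$, the matrix $\Gamma$ has density $w/\mathbb Ew$ with respect to this law. The two laws therefore differ by at most $\mathbb E|w-1|$.

The variable $T=\|\Gamma\|_F^2$ is stochastically dominated by $\chi^2_{KN}/(2\gamma)$. Thus
$$
\mathbb ET\le KN/(2\gamma),\qquad\Pr(T>1/2)\le2^{KN/2}e^{-\gamma/4}.
$$
On $\{T\le1/2\}$, we have $1\le w\le(1-T)^{-1/2}\le1+T$.

For the complementary event, let $x_1,\dots,x_K$ be the columns of $\Gamma$. Then
$$
\det(I_K-\Gamma^\top\Gamma)=\prod_{i=1}^K(1-q_i),\qquad q_i=x_i^\top\Big(I-\sum_{l<i}x_lx_l^\top\Big)^{-1}x_i,
$$
and $\Gamma^\top\Gamma\prec I_K$ holds exactly when $q_1,\dots,q_K$ are successively less than $1$.

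Condition on earlier columns with $q_1,\dots,q_{i-1}<1$, and on the direction of the standardized vector $x_i$. Then $q_i$ is a multiple of a $\chi^2_{N-K}$ variable. Its density $f$ satisfies $xf(x)\le\sqrt N$, by Stirling's inequality. The conditional expectation of $(1-q_i)^{-3/4}\mathbf 1\{q_i<1\}$ is therefore at most $2+8\sqrt N\le10\sqrt N$. It follows that $\mathbb Ew^{3/2}\le(10\sqrt N)^K$.

By Hölder's inequality, for $C_1$ large enough,
$$
\mathbb E(w;T>1/2)\le(10\sqrt N)^{2K/3}\big(2^{KN/2}e^{-\gamma/4}\big)^{1/3}\le e^{-\gamma/24}.
$$
Combining these estimates gives $\mathbb E|w-1|\le C_2KN/\gamma$ for a universal $C_2$.

Finally, let $\Gamma_2$ consist of the last $n+m$ rows of $\Gamma$, and let $Y$ be the first $p$ rows of the frame. Then $I_K-Y^\top Y=\Gamma_2^\top\Gamma_2$. By Proposition 2.1, the spikes are the eigenvalues of $(\Gamma_2^\top\Gamma_2/\sigma^2)^{-1}$. Under the normal law, $\Gamma_2^\top\Gamma_2/\sigma^2$ has the stated Wishart distribution. ∎

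## Appendix F. Proof of Theorem 4.1

(i) The case $\Delta(A)=0$ is immediate. Otherwise, let $\mathcal E$ be the deficit for $A$, as in Appendix D, so that $0\le\mathcal E\le N\Delta(A)$. Differentiating $\log Z_k(tA)$ in $t$ gives
$$
\log Z_k(A)=\sum_{i\le k}\lambda_i(A)-\int_0^1\mathbb E_{\mathcal B_k(tA)}\mathcal E\,dt .
$$
Put $t_0=\min[1/2,\varepsilon/\{3N\Delta(A)\}]$ and $\ell=\log(1/t_0)$. The integral over $[0,t_0]$ is at most $\varepsilon/3$. The remaining integral equals $\ell\,\mathbb E\{\tau\mathcal E(P)\}$, where $\log\tau$ is uniform on $[-\ell,0]$ and $P\mid\tau\sim\mathcal B_k(\tau A)$.

Let $s=\max\{s_0,16\log(96\ell/\varepsilon)\}$. By (10) applied to $\tau A$, replacing $\tau\mathcal E$ by $\min(\tau\mathcal E,s)$ changes this expression by at most $16\ell e^{-s/16}\le\varepsilon/6$. Drawing $P$ by Theorem 3.4 with error at most $\varepsilon/(6\ell s)$ changes it by at most another $\varepsilon/6$. By Hoeffding's inequality, $O\{\ell^2s^2\varepsilon^{-2}\log(2/\delta)\}$ independent draws estimate the resulting mean to within $\varepsilon/3$ with probability at least $1-\delta$.

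(ii) Uniformly in $(K,Y)$, the derivative of the log-likelihood with respect to $\log\sigma^2$ is bounded in absolute value by
$$
b=n\{p+\operatorname{tr}(S_n)/v_0\}/2 .
$$
Partition $[v_0,v_1]$ into intervals of logarithmic length at most $\varepsilon/(8b)$. In the likelihood, replace $\sigma^2$ by a representative $v$ of its interval. This changes the unnormalized posterior by a factor between $e^{-\varepsilon/8}$ and $e^{\varepsilon/8}$.

Under the modified posterior, a value $K$ and an interval $I$ have joint weight proportional to
$$
\pi(K)\,\pi(\sigma^2\in I)\,p(\mathbb X_n\mid K,v).
$$
Given this pair, $\sigma^2$ follows its prior restricted to $I$. Independently, $Y\sim\Pi_K(m+n,hI_p-nS_n/v)$.

By (3) and part (i), all log marginal likelihoods can be estimated to within $\varepsilon/8$, simultaneously, with probability at least $1-\varepsilon/4$. On this event, the law defined by the estimated weights has density at least $e^{-\varepsilon/2}$ with respect to the exact posterior. It is therefore within distance $\varepsilon/2$ of that posterior.

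Draw $(K,I)$ using the estimated weights, draw $\sigma^2$ from the restricted prior, and draw $YY^\top$ by Corollary 3.5 with error $\varepsilon/4$. The total error is at most $\varepsilon$. The number of pairs $(K,I)$ is polynomial in the stated quantities, and the eigendecomposition of $S_n$ diagonalizes every Bingham parameter involved. ∎

## Appendix G. Proof of Theorem 4.2

A polynomial in $z_1,\dots,z_N$ is *stable* if it does not vanish when all $\operatorname{Im}z_i>0$. We use the following result (Borcea, Brändén and Liggett, 2009, Theorem 4.20).

**(F3)** Let $\Phi$ be a stable multi-affine polynomial with nonnegative coefficients. Every convex combination of $\Phi$ and the polynomial obtained by exchanging two of its variables is stable.

Assume that $A=\operatorname{diag}(a_1,\dots,a_N)$. For $I\subset\{1,\dots,N\}$ with $|I|=k$ and for $P\in\mathbb G(k,N)$, put
$$
a_I=\sum_{i\in I}a_i,\qquad x_I(P)=\det P_{II},\qquad u(P)=\operatorname{tr}(AP).
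$$
The $x_I$ are the squared Plücker coordinates. They satisfy $\sum_Ix_I=1$ and $\sum_Ia_Ix_I=u$. Define
$$
F_I(t)=\binom Nk\int x_I\,e^{tu}\,dP,\qquad\text{so that }F_I(0)=1 .
$$

Let $\partial_{ij}$ denote differentiation along rotations of the coordinate plane $(i,j)$, and let $(ij)I$ be the image of $I$ under the transposition of $i$ and $j$. When $I$ and $(ij)I$ differ, such a rotation rotates their two Plücker coordinates. Otherwise it fixes $x_I$. Hence
$$
\partial_{ij}^2x_I=2(x_{(ij)I}-x_I).
$$

Also, $\partial_{ij}u=2(a_i-a_j)P_{ij}$. The vector field $\sum_{i<j}(\partial_{ij}u)\partial_{ij}$ thus moves $P$ with velocity $2\{(I_N-P)AP+PA(I_N-P)\}$. This is twice the velocity of the flow $e^{tA}\operatorname{ran}P$, along which $x_I$ is proportional to $e^{2ta_I}x_I$. Therefore
$$
\sum_{i<j}(\partial_{ij}u)(\partial_{ij}x_I)=4(a_I-u)x_I .
$$
Invariance of $dP$ gives $\int\partial_{ij}(e^{tu}\partial_{ij}x_I)\,dP=0$. Summing over $i<j$, we obtain
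$$
tF_I'(t)=ta_IF_I(t)+\frac12\sum_{i<j}\{F_{(ij)I}(t)-F_I(t)\}. \tag{11}
$$

Consider $\Phi_t(z)=\sum_IF_I(t)\prod_{i\in I}z_i$, where the sum runs over subsets of all sizes. The first term of (11) generates positive rescalings of the variables. Each remaining term generates the convex combinations in (F3). By the product formula for linear differential equations and Hurwitz's theorem, the evolution (11) from $t_0>0$ to $1$ preserves stability. It also preserves nonnegativity of the coefficients.

Start this evolution at time $t_0$ from the stable polynomial $\prod_i(1+z_i)$. Since $|\log F_I(t_0)|\le t_0N\|A\|$ and the evolution is linear and positive, the resulting polynomial at time $1$ converges to $\Phi_1$ as $t_0\downarrow0$. Thus $\Phi_1$ is stable.

It follows that the real polynomial
$$
\Phi_1(z,\dots,z)=\sum_k\binom NkZ_k(A)z^k
$$
has no zero in the upper half-plane, so all its zeros are real. Newton's inequalities give the log-concavity of $Z_k(A)$.

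For the last assertion, observe that
$$
\frac{c_{m,K}}{c_{m+n,K}}=\prod_{j=0}^{K-1}\mathbb E\,\beta_j^{n/2},\qquad\beta_j\sim\operatorname{Beta}\{(m-j)/2,\,p/2\}.
$$
The factors decrease in $j$, so this ratio is log-concave in $K$. By (3), the posterior of $K$ is proportional to the product of this ratio, $Z_K(A_n)$ and $\pi(K)/Z_K\{A(m,H)\}$. All three sequences are log-concave, and hence so is their product. ∎
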